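# Prediction of Individual Sequences and the Geometry of Fair Coin Tosses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax regret of predicting an arbitrary binary sequence against a class of history-dependent experts. The chaining bound of Cesa-Bianchi and Lugosi and its successors measure the class along the least favorable sequence. We show that, for experts bounded away from 0 and 1, only sequences close to fair coin tosses matter. Our main bound holds for every class and contains the sequential majorizing measure bound. It can lower that bound from $n/\ln^3 n$ to the correct order $\sqrt n$. For finite classes of stable experts, and for classes with summably fading memory, it determines the minimax regret up to an additive constant. Under a concentration condition, we identify the leading term as a Gaussian width. Linear, Markov and renewal experts serve as examples.

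## 1 Introduction

A predictor sees the bits of a sequence $y\in\{0,1\}^n$ one at a time. Before round $t$ it announces $P_t(y^{t-1})\in[0,1]$, and it then loses $|P_t(y^{t-1})-y_t|$. An *expert* $F$ is a strategy of the same kind, and $F(y)\in[0,1]^n$ denotes the vector of its predictions along $y$. The *minimax regret* of a class $\mathcal F$ is
$$V_n(\mathcal F)=\min_P\max_y\Big(\|P(y)-y\|_1-\inf_{F\in\mathcal F}\|F(y)-y\|_1\Big).$$
The class is *$\delta$-bounded* if all its predictions lie in $[\delta,1-\delta]$, so every class is $0$-bounded.

Throughout, $Y=(Y_1,\dots,Y_n)$ consists of independent fair bits, $Z_t=2Y_t-1$, $\|\cdot\|$ is the Euclidean norm, and $h(x,y)$ is the Hamming distance. Put
$$R_n(\mathcal F)=\mathbf E\sup_{F\in\mathcal F}\langle Z,F(Y)\rangle .$$

Cesa-Bianchi and Lugosi [7], building on [6, 9], showed that $V_n\ge R_n$, with equality for static experts (those which ignore the past). Their main result for general experts, Theorem 7 of [7], states that for $0<\delta<1/2$,
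$$V_n(\mathcal F)\le\frac{1+2\delta}{\delta(1-2\delta)}\sqrt n\int_0^1\sqrt{\ln N_\infty(\mathcal F,\varepsilon)}\,d\varepsilon. \tag{1}$$
The covering numbers refer to $\rho(F,G)$, the largest difference between the predictions of $F$ and $G$ over all rounds and histories.

Rakhlin, Sridharan and Tewari [16] replaced these covers by sequential covers, with no need for $\delta$-boundedness. Alon et al. [1] introduced fractional covers. The strongest general chaining bound we know is the sequential majorizing measure bound of Block, Dagan and Rakhlin [4]. All these bounds take a maximum over sequences. Covers that may fail with small probability have been used when the side information is assumed to be random [19], but no randomness is assumed here.

In another direction, Drenska and Kohn [12] and Calder and Drenska [5, 11] used partial differential equations to find the limit of the rescaled game for finitely many time-invariant experts of fixed finite memory.

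We treat $\delta$-boundedness as a resource. Each bit that the environment fixes, instead of tossing a coin, costs it at least $\delta$, so it can fix only a few. This has the following consequences.

- The bound of [4] has the form $\max_y\Gamma(y)$, where $\Gamma(y)$ is a chaining integral along $y$. Our main result, Theorem 4, replaces it by $\delta\log_2\mathbf E\,2^{\Gamma(Y)/\delta}$. The same theorem bounds the *difference* $V_n-R_n$, by a quantity that vanishes for static experts.
- The difference is often bounded in $n$. This holds for every $\delta$-bounded time-invariant class with $\delta>0$ and summable variations, even if its entropy integral diverges (Theorem 11).
- If $\delta>0$, the entropy integral is finite, and distances between experts concentrate under coin tossing, then $V_n=W_n+o(\sqrt n)$ (Theorem 7). Here $W_n$ is the Gaussian width of $\mathcal F$ in the mean-square metric of fair coin tosses. Thus (1) becomes an asymptotic equality, in a smaller metric.

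Section 2 reduces the game to tampered coin tosses, and Section 3 treats finite classes. Section 4 proves the main theorem and Section 5 the Gaussian formula. Section 6 shows that the remainder terms are optimal. Sections 7–9 contain examples, including two where the earlier bounds are linear or nearly linear in $n$ while $V_n\sim c\sqrt n$.

## 2 Tampered coin tosses

A *rule* assigns one of the symbols $0,1,*$ to each binary string of length less than $n$. It generates a sequence $X$ as follows. If the symbol of $X^{t-1}$ is $*$, then $X_t=Y_t$. Otherwise $X_t$ is that symbol, and round $t$ is called *forced*. These are the controlled sources of Lichtenstein, Linial and Saks [14].

Let $S$ be the set of forced rounds and $H=h(X,Y)$. Both $X^{t-1}$ and the event $t\in S$ are determined by $Y^{t-1}$. Also, $S=S(X)$ is a function of $X$. Hence
$$\mathbf EH=\tfrac12\mathbf E|S|,\qquad \mathbf P\{X=x\}\le 2^{|S(x)|-n}. \tag{2}$$
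Define
$$M_F=\sum_{t\notin S}Z_t\big(F_t(X^{t-1})-\tfrac12\big).$$
The first lemma is the usual backward induction (cf. [6, 8, 9]).

**Lemma 1.** *For every class $\mathcal F$,*
$$V_n(\mathcal F)=\max_{\text{rules}}\ \mathbf E\sup_{F\in\mathcal F}\Big(M_F-\sum_{t\in S}|F_t(X^{t-1})-X_t|\Big).$$

**Proof.** Let $\Phi(y)=\sup_F\sum_t(2y_t-1)(F_t(y^{t-1})-\frac12)$. Since $|p-y_t|=\frac12-(2y_t-1)(p-\frac12)$, the regret on $y$ equals $\Phi(y)-\sum_t(2y_t-1)(P_t-\frac12)$. Therefore $V_n=v(\emptyset)$, where $v=\Phi$ on $\{0,1\}^n$ and
$$v(u)=\min_{|b|\le1/2}\max\{v(u1)-b,\ v(u0)+b\}=\max\Big\{\frac{v(u0)+v(u1)}2,\ v(u0)-\frac12,\ v(u1)-\frac12\Big\}.$$
The three terms correspond to the three symbols, so
$$V_n=\max_{\text{rules}}\mathbf E\big[\Phi(X)-\tfrac12|S|\big]. \tag{3}$$
Applying the identity for $|p-y_t|$ in the forced rounds gives the statement. □

The rule that forces nothing gives $V_n\ge R_n\ge0$. The minimizing $b$ defines a predictor $P_t=\frac12+b$ that attains $V_n$, and hence meets all upper bounds below.

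**Lemma 2.** *If $\mathcal F$ is $\delta$-bounded, an optimal rule satisfies*
$$V_n\le\mathbf E\sup_FM_F-\delta\,\mathbf E|S|, \tag{4}$$
$$V_n\le R_n+\mathbf E\Big[\sup_F\langle Z,F(X)-F(Y)\rangle-2\delta H\Big]. \tag{5}$$

**Proof.** Every expert loses at least $\delta$ in each round, so (4) follows from Lemma 1. For (5), write $g=F-\frac12$. Then
$$\sum_t(2X_t-1)g_t(X^{t-1})=\langle Z,g(Y)\rangle+\langle Z,F(X)-F(Y)\rangle+2\langle X-Y,g(X)\rangle .$$
The last term is at most $(1-2\delta)H$. Take suprema and expectations, and use (3) with $\frac12\mathbf E|S|=\mathbf EH$. □

A random vector $a$ is *predictable* if each $a_t$ is determined by $Y^{t-1}$. The vector $F(X)-F(Y)$ is an example. For predictable $a$ and real $\lambda$, successive conditioning and $\cosh s\le e^{s^2/2}$ give
$$\mathbf E\exp\big(\lambda\langle Z,a\rangle-\lambda^2\|a\|^2/2\big)\le1. \tag{6}$$

## 3 Finitely many experts and their mixtures

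Call an expert $G$ *$\kappa$-stable* if $\|G(x)-G(y)\|^2\le\kappa\,h(x,y)$ for all $x,y$. Static experts are $0$-stable. An expert that consults only the time and the last $k$ bits is $k$-stable.

**Theorem 3.** *Let $\mathcal F$ be $\delta$-bounded, with $\delta>0$, and contained in the convex hull of $N$ $\kappa$-stable experts. Then for every $n$,*
$$R_n(\mathcal F)\le V_n(\mathcal F)\le R_n(\mathcal F)+\frac{\kappa\ln N}{4\delta}.$$

**Proof.** Let $G^1,\dots,G^N$ be these experts and $a^i=G^i(X)-G^i(Y)$. The supremum in (5) is at most $\max_i\langle Z,a^i\rangle$, which vanishes if $\kappa=0$. Otherwise put $\lambda=4\delta/\kappa$, so that $\lambda\|a^i\|^2/2\le2\delta H$. By Jensen's inequality and (6),
$$V_n-R_n\le\frac1\lambda\ln\sum_{i=1}^N\mathbf E\exp\big(\lambda\langle Z,a^i\rangle-\lambda^2\|a^i\|^2/2\big)\le\frac{\ln N}\lambda .\qquad\square$$

Section 6 shows that the constant $1/4$ is optimal.

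## 4 Chaining: the general bound

Fix $\alpha\ge0$. For $a\in\mathbb R^n$ and a probability measure $\nu$ on $\mathbb R^n$, define
$$I(a,\nu)=\inf_{b\in\mathbb R^n}\Big\{\|a-b\|_1+5\alpha\sqrt n+24\int_\alpha^\infty\sqrt{\ln\frac1{\nu(B(b,r))}}\,dr\Big\},$$
where $B(b,r)$ is the closed Euclidean ball. The $\ell_1$ term is borrowed from the theory of Bernoulli processes [3].

Let $\mu$ be a probability measure on experts, not necessarily members of $\mathcal F$. For $G$ drawn from $\mu$, let $\mu_y$ be the law of $G(y)$ and $\mu_{x,y}$ the law of $G(x)-G(y)$. Set
$$\Gamma(y)=\sup_{F\in\mathcal F}I\big(F(y),\mu_y\big),\qquad\Gamma(x,y)=\sup_{F\in\mathcal F}I\big(F(x)-F(y),\mu_{x,y}\big).$$

**Theorem 4.** *For every $\delta$-bounded class $\mathcal F$, with $\delta\ge0$, and all $n,\alpha,\mu$,*
$$V_n(\mathcal F)\le\delta\log_2\mathbf E\,2^{\Gamma(Y)/\delta}, \tag{7}$$
*where the right side means $\max_y\Gamma(y)$ if $\delta=0$. Moreover,*
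$$0\le V_n(\mathcal F)-R_n(\mathcal F)\le\mathbf E\max_{x\in\{0,1\}^n}\big[\Gamma(x,Y)-2\delta\,h(x,Y)\big]. \tag{8}$$

**Remark.** The right side of (7) never exceeds $\max_y\Gamma(y)$. With the choice $b=a$, this maximum is, up to a constant and normalization, the functional of [4, Theorem 3], which refines the sequential entropy integrals and (1). For static experts, take $\alpha=0$ and $\mu$ a point mass at a static expert. Then $\Gamma(x,y)=0$, and (8) gives $V_n=R_n$.

We need a version of the bound of [4] in which the integral is averaged over sequences instead of maximized. The proof uses the PAC-Bayesian form of chaining, an idea of Audibert and Bousquet [2].

**Lemma 5.** *Let $\mathcal A$ be a bounded set of predictable vectors. Fix a probability measure on a bounded set of predictable vectors, and let $\nu$ be its image in $\mathbb R^n$ under evaluation at $Y$. Then*
$$\mathbf E\sup_{a\in\mathcal A}\langle Z,a\rangle\le\mathbf E\sup_{a\in\mathcal A}I(a,\nu).$$

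**Proof.** Let $b$ be any $\mathbb R^n$-valued function of $Y$, and put $e(r)=\sqrt{\ln(1/\nu(B(b,r)))}$. We show that
$$\mathbf E\langle Z,b\rangle\le5\alpha\sqrt n+24\,\mathbf E\int_\alpha^\infty e(r)\,dr. \tag{9}$$
This suffices. For each of the finitely many values of $Y$, choose a nearly maximizing $a$ and then a nearly minimizing $b$, and use $\langle Z,a-b\rangle\le\|a-b\|_1$.

Fix $\Lambda>0$ and let $\lambda_j=2^{-j}\Lambda$ for $j\ge0$. Define
$$\psi(\lambda)=-\ln\int e^{-\lambda^2\|u-b\|^2}\nu(du),\qquad \psi_j=\psi(\lambda_j).$$
Let $\pi_j$ have density proportional to $e^{-\lambda_j^2\|u-b\|^2}$ with respect to $\nu$, and let $m_j$ be its mean. With $D$ denoting relative entropy,
$$\psi_j=D(\pi_j\|\nu)+\lambda_j^2\int\|u-b\|^2\pi_j(du). \tag{10}$$
In particular,
$$\langle Z,b-m_0\rangle\le\frac{\sqrt{n\psi_0}}{\Lambda}\le\frac n{4\Lambda}+\frac{\psi_0}{\Lambda}.$$

For $j\ge1$, put
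$$\Xi_j=\iint\exp\big(\lambda_j\langle Z,u-u'\rangle-\lambda_j^2\|u-u'\|^2/2\big)\,\nu(du)\nu(du').$$
By (6) and Jensen's inequality, $\mathbf E\ln\Xi_j\le0$. Apply the inequality $\int U\,d\pi\le D(\pi\|\pi')+\ln\int e^Ud\pi'$ to the exponent above, with $\pi=\pi_{j-1}\otimes\pi_j$ and $\pi'=\nu\otimes\nu$. Since $\|u-u'\|^2/2\le\|u-b\|^2+\|u'-b\|^2$ and $\lambda_j\le\lambda_{j-1}$, (10) yields
$$\lambda_j\langle Z,m_{j-1}-m_j\rangle\le\psi_{j-1}+\psi_j+\ln\Xi_j .$$
As $j\to\infty$, $m_j$ tends to the mean of $\nu$, which is predictable. Hence $\mathbf E\langle Z,m_j\rangle\to0$. Summing, and using that $\psi$ is nondecreasing, we get
$$\mathbf E\langle Z,b\rangle\le\frac n{4\Lambda}+3\,\mathbf E\sum_{j\ge0}\frac{\psi_j}{\lambda_j}\le\frac n{4\Lambda}+6\,\mathbf E\int_0^{2\Lambda}\frac{\psi(\lambda)}{\lambda^2}\,d\lambda .$$

For all $r>0$ we have $\psi(\lambda)\le\lambda^2r^2+e(r)^2$. Thus $\psi(\lambda)\le2\lambda^2r_\lambda^2$, where $r_\lambda=\inf\{r>0:e(r)\le\lambda r\}$. As $r<r_\lambda$ implies $\lambda<e(r)/r$,
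$$\int_0^{2\Lambda}r_\lambda^2\,d\lambda\le2\Lambda\alpha^2+\int_\alpha^\infty2r\,\frac{e(r)}r\,dr .$$
Therefore
$$\mathbf E\langle Z,b\rangle\le \frac n{4\Lambda}+24\Lambda\alpha^2+24\,\mathbf E\int_\alpha^\infty e(r)\,dr .$$
The infimum of the first two terms over $\Lambda$ is $2\sqrt{6n}\,\alpha\le5\alpha\sqrt n$, which proves (9). □

**Proof of Theorem 4.** Take an optimal rule. To each expert $G$ associate the predictable vector obtained from $G(X)$ by setting the forced coordinates to zero. Applying this projection to both arguments of $I$ cannot increase $I$. So (4) and Lemma 5 give
$$V_n\le\mathbf E\big[\Gamma(X)-\delta|S|\big].$$
This is at most $\max_y\Gamma(y)$. If $\delta>0$, Jensen's inequality and (2) bound it by
$$\delta\log_2\mathbf E\,2^{\Gamma(X)/\delta-|S|}\le\delta\log_2\sum_x2^{-n}2^{\Gamma(x)/\delta},$$
which is (7).

Next associate to $G$ the vector $G(X)-G(Y)$. Then (5) and Lemma 5 give $V_n-R_n\le\mathbf E[\Gamma(X,Y)-2\delta H]$, and (8) follows. □

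For a pseudometric space $(T,\sigma)$, let
$$\gamma(T,\sigma)=\inf_\mu\sup_{\theta\in T}\int_0^\infty\sqrt{\ln\frac1{\mu\{\theta':\sigma(\theta,\theta')\le r\}}}\,dr,$$
where $\mu$ ranges over discrete probability measures on $T$. The majorizing measure theorem of Fernique and Talagrand [17] states that a centered Gaussian process with $\mathbf E(\xi_\theta-\xi_{\theta'})^2=\sigma(\theta,\theta')^2$ has expected supremum within universal constant factors of $\gamma(T,\sigma)$.

**Corollary 6.** *Let $\mathcal F$ be $\delta$-bounded, with $\delta>0$. Let $\sigma$ be a pseudometric such that, for all $F,G\in\mathcal F$ and all $x,y$,*
$$\|(F-G)(x)-(F-G)(y)\|\le\sigma(F,G)\sqrt{h(x,y)}. \tag{11}$$
*Then $V_n-R_n\le72\,\gamma(\mathcal F,\sigma)^2/\delta$.*

**Proof.** For any $c>\gamma(\mathcal F,\sigma)$, the choice $\alpha=0$ and a suitable $\mu$ give $\Gamma(x,y)\le24c\sqrt{h(x,y)}$. Now use (8) and $24c\sqrt h-2\delta h\le72c^2/\delta$. □

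## 5 A Gaussian formula

In this section experts are defined for all $t\ge1$, and $\rho$ is the supremum over all rounds and histories. Let
$$d_y(F,G)=\|F(y)-G(y)\|,\qquad d_n(F,G)=\sqrt{\mathbf E\,d_Y(F,G)^2}.$$
The random metric $d_Y$ is the one used for the lower bounds of [7]. Let $W_n(\mathcal F)$ be the expected supremum of a centered Gaussian process on $\mathcal F$ with increment metric $d_n$. It is of the order $\gamma(\mathcal F,d_n)$.

Call $\mathcal F$ *regular* if $\int_0^1\sqrt{\ln N_\infty(\mathcal F,\varepsilon)}\,d\varepsilon<\infty$ and, for each pair $F,G\in\mathcal F$ and each $\varepsilon>0$,
$$\frac1{\sqrt n}\ln\mathbf P\big\{|d_Y(F,G)-d_n(F,G)|>\varepsilon\sqrt n\big\}\to-\infty. \tag{12}$$
Condition (12) concerns fair coin tosses only, and it need not hold uniformly over pairs.

**Theorem 7.** *If $\mathcal F$ is regular and $\delta$-bounded for some $\delta>0$, then*
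$$V_n(\mathcal F)=W_n(\mathcal F)+o(\sqrt n).$$

The proof rests on the following lemma.

**Lemma 8.** *Let $\mathcal F$ be regular. Choose a rule for each $n$, and let $U_n=\mathbf E\sup_FM_F$. Then $U_n=O(\sqrt n)$. If $\mathbf E|S|=O(\sqrt n)$, then $U_n=W_n+o(\sqrt n)$.*

**Proof.** By (6), the process $M_F$ has subgaussian increments with respect to $\sqrt n\rho$. So does the Gaussian process, since $d_n\le\sqrt n\rho$. For either process $\xi$, Dudley's inequality [18, Corollary 2.2.8] gives, with a universal constant $C$,
$$\mathbf E\sup_{\rho(F,G)\le\varepsilon}|\xi_F-\xi_G|\le C\sqrt n\int_0^\varepsilon\sqrt{\ln N_\infty(\mathcal F,r)}\,dr .$$
Taking $\varepsilon=1$ proves the first claim. Replacing $\mathcal F$ by an $\varepsilon$-net and letting $\varepsilon\to0$ reduces the second claim to finite $\mathcal F$.

By (2), for every set $E\subset\{0,1\}^n$ and every $L>0$,
$$\mathbf P\{X\in E\}\le\frac{\mathbf E|S|}{L\sqrt n}+2^{L\sqrt n}\,\mathbf P\{Y\in E\}.$$
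Take for $E$ the event in (12), and let first $n$ and then $L$ tend to infinity. This shows that $(d_X(F,G)-d_n(F,G))/\sqrt n\to0$ in probability.

Every subsequence has a further subsequence along which all the ratios $d_n(F,G)/\sqrt n$ converge. Work along the latter and fix $F^0\in\mathcal F$. The vector $((M_F-M_{F^0})/\sqrt n)_F$ is the terminal value of a martingale whose coordinates have increments at most $1/\sqrt n$. Its predictable covariation at $(F,G)$ is
$$\frac{d_X(F,F^0)^2+d_X(G,F^0)^2-d_X(F,G)^2}{2n}+O\Big(\frac{|S|}n\Big).$$
This converges in probability to the limit of the corresponding Gaussian covariances. By the martingale central limit theorem [13, Corollary 3.1] and the Cramér–Wold device, the martingale vector and its Gaussian counterpart have the same limit law. Their second moments are bounded, so their expected maxima, $U_n/\sqrt n$ and $W_n/\sqrt n$, have the same limit. □

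**Proof of Theorem 7.** For optimal rules, (4) and $V_n\ge0$ give $\delta\,\mathbf E|S|\le U_n=O(\sqrt n)$. Hence $V_n\le U_n=W_n+o(\sqrt n)$. For the rules that force nothing, Lemma 8 gives $V_n\ge R_n=W_n+o(\sqrt n)$. □

Call an expert *stationary* if
$$F_t(y^{t-1})=\varphi(y_{t-1},\dots,y_1,0,0,\dots)$$
for some function $\varphi$ on $\{0,1\}^{\mathbb N}$. Condition (12) holds whenever these functions are continuous. Indeed, $(\varphi-\varphi')^2$ is then uniformly within any given $\eta>0$ of a $[0,1]$-valued function of $m$ coordinates, for some $m$. McDiarmid's inequality [15] gives
$$\mathbf P\{|d_Y^2-d_n^2|>3\eta n\}\le2e^{-2\eta^2n/m^2}.$$
Also, $d_n/\sqrt n$ tends to the $L^2$ distance under the fair-coin measure. So, for a $\delta$-bounded class of continuous stationary experts with $\delta>0$ and finite entropy integral, $V_n/\sqrt n$ converges to the Gaussian width of the class in $L^2$. The case of finitely many experts with finite memory is essentially due to [5, 11, 12].

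## 6 Lower bounds

The remainder in Corollary 6 has the right order for every finite Euclidean geometry.

**Theorem 9.** *Let $T\subset\mathbb R^p$ be finite, with $w=\mathbf E\max_{\theta\in T}\langle\theta,\xi\rangle>0$ for a standard normal vector $\xi$. Let $\varepsilon>0$. For all sufficiently small $\delta>0$, there are $n$ and a $\delta$-bounded class $\{F^\theta:\theta\in T\}$ such that $F^\theta$ is $\|\theta\|^2$-stable, (11) holds with $\sigma=\|\theta-\theta'\|$, and*
$$V_n-R_n\ge(1-\varepsilon)\frac{w^2}{8\delta}.$$

**Proof.** Let $\ell=\lceil w^2/(8\delta^2)\rceil$ and $n=\ell+pm$. In the first $\ell$ rounds all experts predict $\delta$. Put
$$q(y)=\big(\#\{t\le\ell:y_t=0\}-\ell/2\big)_+ .$$
Divide the remaining rounds into $p$ groups of size $m$. In group $i$, expert $\theta$ predicts $\frac12+\theta_i\sqrt{q(y)/m}$. The class is $\delta$-bounded for large $m$. Both stability claims follow from
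$$\big(\sqrt{q(x)}-\sqrt{q(y)}\big)^2\le|q(x)-q(y)|\le h(x,y).$$

Define $w_m$ like $w$, with the coordinates of $\xi$ replaced by independent normalized sums of $m$ random signs. Then $w_m\to w$ as $m\to\infty$. We have
$$R_n=w_m\,\mathbf E\sqrt{q(Y)}\le w_m\ell^{1/4}.$$
The rule that forces the first $\ell$ bits to be zero gives $V_n\ge w_m\sqrt{\ell/2}-\delta\ell$, by Lemma 1. Finally,
$$w\sqrt{\ell/2}-\delta\ell-w\ell^{1/4}\sim \frac{w^2}{8\delta}\qquad(\delta\to0),$$
so it suffices to take $\delta$ small and then $m$ large. □

If $T$ consists of $N$ orthogonal vectors of length $\sqrt\kappa$, then $w^2\sim2\kappa\ln N$ as $N\to\infty$. Hence the constant in Theorem 3 cannot be lowered.

**Remark.** The normalization $\sqrt n$ in (12) is also sharp. Let $n_k=2^{2^k}$ and consider two experts. In the block $(n_{k-1},n_k]$, both predict $1/2$ for the first $\lceil\sqrt{n_k}/10\rceil$ rounds. If all these bits are zero, they predict $1/4$ and $3/4$ for the rest of the block. In all other cases they predict $1/2$.

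The expression in (12) then has a negative upper limit, and $W_n=O(1)$. Yet forcing the initial bits of the last block gives
$$V_{n_k}\ge\Big(\tfrac14\sqrt{2/\pi}-\tfrac1{20}-o(1)\Big)\sqrt{n_k}.$$

## 7 Linear predictors

Let $\mathcal L_k^\delta$ consist of the experts
$$F_t=\delta+(1-2\delta)\sum_{i=1}^kq_iy_{t-i},$$
where $q$ is a probability vector and $y_t=0$ for $t\le0$. Let $\xi_1,\dots,\xi_k$ be independent standard normal variables. For $\delta=0$, the results of [7] place $V_n/\sqrt n$ asymptotically between $\frac12\mathbf E\max_i\xi_i$ and $\sqrt{(\ln k)/2}$. For $\delta>0$, the analogue of the lower estimate is exact.

**Theorem 10.** *For $0<\delta<1/2$ and all $n,k$,*
$$0\le V_n(\mathcal L_k^\delta)-R_n(\mathcal L_k^\delta)\le\frac{\ln k}{4\delta}.$$
*For fixed $k$, $V_n(\mathcal L_k^\delta)/\sqrt n\to(\frac12-\delta)\,\mathbf E\max_{i\le k}\xi_i$.*

**Proof.** The $k$ extreme experts are $1$-stable, so Theorem 3 applies. After subtracting $1/2$, they are orthogonal in $L^2$ with norm $\frac12-\delta$. Now apply Theorem 7. □

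Linear predictors also show that Theorem 7 fails for $\delta=0$. Consider the two experts $y_{t-1}$ and $y_{t-3}$. They form a regular class, with $W_n\sim\sqrt{n/2}/\sqrt{2\pi}$.

Force $X_t=X_{t-1}$ whenever the last three bits alternate. Both experts are exactly right in the forced rounds. The pair $(X_{t-3}\oplus X_{t-2},\,X_{t-2}\oplus X_{t-1})$ is an irreducible Markov chain, with stationary law $(2,2,2,1)/7$ on $00,01,10,11$. The experts disagree in states $01$ and $10$, which are unforced. Lemma 1 and the martingale central limit theorem give $V_n\ge(1-o(1))\sqrt{4n/7}/\sqrt{2\pi}$. Thus
$$\liminf_{n\to\infty} V_n/W_n\ge\sqrt{8/7}.$$

## 8 Markov experts and fading memory

The $\delta$-bounded Markov experts of order $k$ form the convex hull of $2^{2^k}$ $k$-stable experts. For $0<\delta<1/2$, Theorems 3 and 7 give
$$V_n-R_n\le\frac{k2^k\ln2}{4\delta},\qquad\frac{V_n}{\sqrt n}\to(1-2\delta)\sqrt{\frac{2^k}{2\pi}} .$$

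A bounded remainder persists for infinite memory. For a stationary class, let $v_k$ be the supremum of $|\varphi(u)-\varphi(u')|$ over its functions $\varphi$ and over all $u,u'$ that agree in the first $k$ coordinates.

**Theorem 11.** *If a stationary class is $\delta$-bounded, with $\delta>0$, and $\sum_kv_k<\infty$, then $V_n=R_n+O(1)$. The constant depends only on $\delta$ and $(v_k)$.*

**Proof.** Since $v_k$ is nonincreasing and summable, some $m\ge1$ satisfies $2mv_m+\sum_{k\ge m}v_k\le\delta/2$. Let $\mu$ be uniform on the Markov experts of order $m$ whose values are multiples of $\delta/(4m)$. Their number is $N\le(1+4m/\delta)^{2^m}$.

Each $F\in\mathcal F$ is within $v_m+\delta/(4m)$, in the metric $\rho$, of some $G$ in the support of $\mu$. Flipping bit $s$ changes $F-G$ in round $s+1+k$ by at most $2v_m+\delta/(2m)$ if $k<m$, and by at most $v_k$ if $k\ge m$. These changes sum to at most $\delta$. By the triangle inequality,
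$$\|(F-G)(x)-(F-G)(y)\|_1\le\delta h,\qquad h=h(x,y).$$

In the definition of $I$, take $\alpha=0$ and $b=G(x)-G(y)$. The measure $\mu_{x,y}$ gives $b$ mass at least $1/N$, and it is supported in $B(0,\sqrt{mh})$. Hence
$$\Gamma(x,y)\le\delta h+48\sqrt{mh\ln N}.$$
Maximizing over $h$ in (8) gives $V_n-R_n\le576\,m\ln N/\delta$. □

The next example compares Theorem 4 with the earlier bounds. Let $A_j$ be the set of the $2^j$ words made of $j$ blocks, each equal to $000$ or $111$. Put $c_j=1/(5j^3)$, and consider the stationary experts
$$\varphi_\theta(u)=\frac12+\sum_{j\ge1}c_j\sum_{s\in A_j}\theta_s\mathbf 1\{(u_1,\dots,u_{3j})=s\},\qquad\theta_s\in[-1,1].$$
This class is $\frac14$-bounded and has $v_k=O(k^{-2})$. Its Rademacher average is
$$R_n=\sum_jc_j\sum_{s\in A_j}\mathbf E\Big|\sum_{t\le n}Z_t\mathbf 1\{\text{the past at round }t\text{ matches }s\}\Big|.$$
The rounds $t\le3j$ contribute at most $\sum_j3jc_j=O(1)$ in total. In later rounds a word of $A_j$ is matched with probability $8^{-j}$. So, with the early rounds omitted, each expectation divided by $\sqrt n$ is at most $8^{-j/2}$. By the martingale central limit theorem it tends to $\sqrt{2/\pi}\,8^{-j/2}$. Dominated convergence and Theorem 11 give
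$$V_n\sim\sqrt{\frac{2n}\pi}\sum_{j\ge1}c_j2^{-j/2}.$$

Now let $j$ be the largest integer with $3(2^j+j)\le n$. Take a de Bruijn word of length $2^j+j-1$, which contains every binary word of length $j$. Repeat each of its letters three times, and pad the result to a sequence $y$ of length $n$. Every word of $A_j$ is matched along $y$. Lemma 5, applied to the nonrandom vectors $F(y)$, shows that for all $\alpha$ and $\mu$,
$$\Gamma(y)\ge\mathbf E\sup_F\langle Z,F(y)\rangle\ge c_j2^j=\Omega(n/\ln^3n).$$
Thus the majorizing measure bound of [4], and the covering bounds that it refines, are at least of order $n/\ln^3n$. Inequality (8) gives the order $\sqrt n$ with the exact constant.

## 9 Renewal experts

The *age* of a round is the number of consecutive zeros immediately before it. A renewal expert predicts $\theta_j$ in all rounds of age $j$. This class is familiar from universal coding [10].

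Let $\theta_0,\theta_1,\dots$ range freely over $[\delta,1-\delta]$. Along the all-zero sequence, the predictions fill the cube $[\delta,1-\delta]^n$. Hence $\max_y\Gamma(y)\ge(\frac12-\delta)n$, and the worst-case chaining bounds are linear. The class is not regular, but the method of Section 5 still applies.

**Theorem 12.** *For $0<\delta<1/2$, the $\delta$-bounded renewal experts satisfy*
$$V_n\sim(1-2\delta)(1+\sqrt2)\sqrt{\frac n{2\pi}} .$$

**Proof.** Take an optimal rule, and let $Q_j$ be the sum of $Z_t$ over the unforced rounds of age $j$ in $X$. Then
$$\sup_FM_F=\big(\tfrac12-\delta\big)\sum_{j<n}|Q_j|.$$
Moreover $\mathbf EQ_j^2=2\,\mathbf EK_j$, where $K_j$ counts the unforced rounds of age $j$ with outcome 1.

For $j\ge1$, each such round closes a run of exactly $j$ zeros, and these runs are disjoint. Write $K_j=K_j'+K_j''$, where $K_j'$ counts the runs in which more than half of the zeros were forced. Then $\sum_jjK_j'\le2|S|$.

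A run counted by $K_j''$ has one of $n$ starting points, and its first $\lceil j/2\rceil$ coin tosses all gave zero. Hence $\mathbf EK_j''\le n2^{-j/2}$. By the Cauchy–Schwarz inequality, for every $m\ge1$,
$$\sum_{m\le j<n}\mathbf E|Q_j|\le2\sqrt{(1+\ln n)\,\mathbf E|S|}+9\cdot2^{-m/4}\sqrt n. \tag{13}$$

Use (13) with $m=1$, together with $\mathbf E|Q_0|\le\sqrt n$, (4) and $V_n\ge0$. This gives
$$\delta\,\mathbf E|S|\le\sqrt{(1+\ln n)\,\mathbf E|S|}+5\sqrt n,$$
so $\mathbf E|S|=O(\sqrt n)$.

The subclass with $\theta_j=1/2$ for $j\ge m$ is finite-dimensional and has finite memory, so it is regular. Under coin tossing, age $j$ has frequency $2^{-j-1}$. The Gaussian width of the subclass is therefore asymptotic to
$$\big(\tfrac12-\delta\big)\sqrt{2n/\pi}\,\sum_{j<m}2^{-(j+1)/2}.$$
By Lemma 8 applied to the rules that force nothing, $V_n$ is at least this quantity, up to $o(\sqrt n)$. By (4), (13) and Lemma 8 applied to the optimal rules, $V_n$ exceeds it by at most $9\cdot2^{-m/4}\sqrt n+o(\sqrt n)$. Let $m\to\infty$ and note that $\sum_{j\ge0}2^{-(j+1)/2}=1+\sqrt2$. □

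## 10 Conclusion and remarks

For experts bounded away from 0 and 1, the minimax regret is governed by the geometry of the class near fair coin tosses, although the sequence to be predicted is arbitrary. The identity $V_n=R_n$ for static experts extends, up to an additive constant, to large classes of history-dependent experts. For regular classes, the entropy bound (1) becomes an asymptotic formula.

These results do not characterize $V_n$ for every class. When $\delta=0$ the environment can sometimes force bits at no cost, and Section 7 shows that the Gaussian formula may then fail even for two experts. Also, the predictor behind our bounds is the minimax predictor of Section 2, and we make no claim about computing it efficiently.

## References

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

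[2] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

[3] W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 180, 2014.

[4] A. Block, Y. Dagan, and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. *COLT*, 2021. arXiv:2102.01729.

[5] J. Calder and N. Drenska. Asymptotically optimal strategies for online prediction with history-dependent experts. *Journal of Fourier Analysis and Applications*, 27, 2021.

[6] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44, 1997.

[7] N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27, 1999. Theorem numbers follow the manuscript of October 14, 1999.

[8] T. H. Chung. *Minimax Learning in Iterated Games via Distributional Majorization*. PhD thesis, Stanford University, 1994.

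[9] T. M. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

[10] I. Csiszár and P. C. Shields. Redundancy rates for renewal and other processes. *IEEE Transactions on Information Theory*, 42, 1996.

[11] N. Drenska and J. Calder. Online prediction with history-dependent experts: the general case. *Communications on Pure and Applied Mathematics*, 76, 2023.

[12] N. Drenska and R. V. Kohn. A PDE approach to the prediction of a binary sequence with advice from two history-dependent experts. *Communications on Pure and Applied Mathematics*, 76, 2023.

[13] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[14] D. Lichtenstein, N. Linial, and M. Saks. Some extremal problems arising from discrete control processes. *Combinatorica*, 9, 1989.

[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

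[16] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.

[17] M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417, 2022.
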